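\documentclass{article}

\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lr}{{\underline r}}
\newcommand{\ls}{{\underline s}}
\newcommand{\ur}{\bar r}
\newcommand{\us}{\bar s}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Sharp Remainder Bounds in Exponential Tauberian~Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  For a positive random variable $X$, De~Bruijn's Tauberian theorem
  converts $\log E(\e^{-\lambda X})\sim r\lambda^\alpha$ into
  $\log P(X\le\eps)\sim s\eps^{-\beta}$, and theorems of Kasahara and
  Voss compare upper and lower limits at this leading order. We obtain
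  best possible bounds for upper and lower limits below the leading
  order. The error in the first relation may have size $\omega$, $1$,
  $\e^{-\omega}$ or $\e^{-c\lambda^\alpha}$, where $\omega\to\infty$ is
  any regularly varying function with $\omega=o(\lambda^\alpha)$. Only
  real $\lambda$ enter this hypothesis, and no regularity of the
  distribution is needed. In each case the constants are explicit and
  are attained. For a bounded error the constant is given by a theta
  function. We prove the bounds, but not their sharpness, also for a
  class of holomorphic main terms in place of~$r\lambda^\alpha$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Tauberian theorems of exponential type recover the probability that a
positive random variable is small from the decay of its Laplace
transform \citep[see][section~4.12]{BGT87}. Throughout, $X\ge0$ is a
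random variable, $A$ is an event of positive probability, and
\[
  L(\lambda)=E(\e^{-\lambda X}1_A),\qquad F(\eps)=P(X\le\eps,A).
\]
The exponents $\alpha\in(0,1)$ and $\beta>0$ are related by
$1/\alpha=1/\beta+1$. We begin with what is known at the leading order.

\begin{theorem}\label{first}
  Let $\ur,\lr$ be the upper and lower limits of
  $\lambda^{-\alpha}\log L(\lambda)$ as $\lambda\to\infty$, and let
  $\us,\ls$ be those of $\eps^\beta\log F(\eps)$ as $\eps\downarrow0$.
  If these are finite, then
  \[
    |\alpha\ur|^{1/\alpha}=|\beta\us|^{1/\beta},\qquad
    |\alpha\lr|^{1/\alpha}\le|\beta\ls|^{1/\beta},\qquad
    |\ls|^{1-\alpha}\le|\lr|.
  \]
  If moreover $\ls<\us$ and $q=(\us/\ls)^{1/\beta}$, then
  \begin{equation}\label{E:first}
    \frac{1-q^{\beta+1}}{(1-q^\beta)^\alpha(1-q)^{1-\alpha}}\,
    |\ls|^{1-\alpha}\le|\lr|.
  \end{equation}
\end{theorem}

\begin{proof}
  The first three relations are theorem~3 of \citet{Vo09}. For
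  \eqref{E:first} put $a=|\us|$, $b=|\ls|$ and $\ell=(b-a)/(1-q)$. Let
  $\eps\downarrow0$ along a sequence with $\eps^\beta\log F(\eps)\to-b$,
  and take $\lambda=\ell\eps^{-\beta-1}$. For each $x>0$ we have
  $\limsup\eps^\beta\log F(\eps x)\le-I(x)$, where
  $I(x)=\max(ax^{-\beta},b1_{\{x\le1\}})$. Since $\ell q+b=\ell+a$, the
  inequality $\ell x+I(x)\ge\ell+a$ holds for $q\le x\le1$, and the
  convexity of $\ell x+ax^{-\beta}$ gives it for all other $x$. In the
  estimate
  \[
    L(\lambda)\le\sum_{j=1}^k\e^{-\lambda\eps(j-1)\delta}F(j\delta\eps)
      +\e^{-\lambda\eps k\delta}
  \]
  we take $\delta$ small and then $k$ large. This gives
  $\ell^\alpha\lr\le-(\ell+a)$, which is~\eqref{E:first}.
\end{proof}

Bounds which, like \eqref{E:first}, use the upper and the lower limit
together go back to \citet{Ka78}; see also \citet{Kos99}. We claim no
novelty for theorem~\ref{first}. Its limitation is that it cannot
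distinguish between errors of size $o(\lambda^\alpha)$. However close
$\log L(\lambda)$ is to $r\lambda^\alpha$, the conclusion is only that
$\log F(\eps)=s\eps^{-\beta}+o(\eps^{-\beta})$, where $r,s<0$ satisfy
$|\alpha r|^{1/\alpha}=|\beta s|^{1/\beta}$.

Our main result, theorem~\ref{main}, continues theorem~\ref{first} to
the finer scales, down to the point where $F(\eps)$ itself is
determined up to a factor $1+o(1)$. For instance, if the upper and
lower limits of $\log L(\lambda)-r\lambda^\alpha$ are finite and differ
by $D>0$, then
\[
  \liminf_{\eps\downarrow0}\eps^{\beta/2}
     \bigl(\log F(\eps)-s\eps^{-\beta}\bigr)\ge-h\sqrt{\alpha|s|},
  \quad\text{where}\quad
  2\sum_{n=1}^\infty\log\coth\frac{(2n-1)\pi^2}{h^2}=D,
\]
and equality occurs for every choice of $\alpha$, $r$ and~$D$.

Remainders and second order terms in real Tauberian theorems of this
type were studied by \citet{Wa68} and \citet{GHS86}, among others.
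\citet{Al12} estimates the upper limit of the remainder in a related
problem for right tails. Asymptotic formulae for the distribution
function itself, such as those of \citet{In41} and \citet{FY83}, use
hypotheses on the transform at complex arguments. Part~a) of
theorem~\ref{main}, on unbounded errors, is close to the classical
arguments and is included to complete the range of scales. To our
knowledge parts b), c) and~d), with their sharp constants, are new.

Section~2 solves the extremal problem for Gaussian mixtures which
produces the number~$h$. Section~3 contains the main theorem, its
proof, and a family of examples for which the bounds are attained.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Gaussian Mixtures with Small Oscillation}

Suppose that the convolution of a positive measure with a Gaussian
stays between two positive constants. We determine how long a gap in
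the support of the measure can be. The natural candidate for an extremal
is the counting measure of $\ell\Z$. Poisson summation and Jacobi's
triple product give, with $p=\e^{-2\pi^2/\ell^2}$,
\[
  \Theta_\ell(t):=\sum_{n\in\Z}\e^{-(t-n\ell)^2/2}
  =\frac{\sqrt{2\pi}}{\ell}\prod_{n=1}^\infty(1-p^{2n})
     \Bigl(1+2p^{2n-1}\cos\frac{2\pi t}{\ell}+p^{4n-2}\Bigr).
\]
So $\Theta_\ell$ is largest at $0$ and smallest at $\ell/2$, and the
oscillation of $\log\Theta_\ell$ is
\[
  W(\ell):=\log\frac{\Theta_\ell(0)}{\Theta_\ell(\ell/2)}
  =2\sum_{n=1}^\infty\log\coth\frac{(2n-1)\pi^2}{\ell^2}.
\]
The function $W$ is an increasing bijection of $(0,\infty)$. We denote
its inverse by~$h$.

\begin{theorem}\label{gap}
  Let $a,b\in\R$ and let $\nu$ be a positive measure on $\R$ with
  \[
    \e^a\le\int\e^{-(x-t)^2/2}\,d\nu(x)\le\e^b
    \qquad\text{for all $t\in\R$.}
  \]
  If $\nu$ vanishes on an open interval of length $\ell>0$, then
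  $b-a\ge W(\ell)$. Equality is attained by the counting measure
  of~$\ell\Z$.
\end{theorem}

As in the Chebyshev--Markov inequalities \citep{KS66}, we use a test
function which has one sign outside the gap and vanishes on the support
of the presumed extremal. Theta functions also solve a different
extremal problem for the Gaussian, that of one-sided band-limited
approximation \citep{CLV13}.

\begin{proof}
  After a translation the interval is $(0,\ell)$. Put
  $q=\e^{-\ell^2/2}$ and, for $y\ne0$,
  \[
    \Pi(y)=\prod_{n\ge0}(1+q^ny)\prod_{n\ge1}(1+q^n/y),\qquad
    Q(y)=\frac{\Pi(y)^2}{(1+y)(1+qy)}=\sum_{k\in\Z}Q_ky^k.
  \]
  The denominator cancels against two factors of $\Pi^2$. Hence the
  Laurent series converges for all $y\ne0$, and $Q_k\ge0$. We substitute
  $y=\e^{\ell x/2}$ and write $c_k=Q_k\e^{k^2\ell^2/8}$, so that
  \begin{equation}\label{E:Q}
    Q(\pm y)\,\e^{-x^2/2}
    =\sum_{k\in\Z}(\pm1)^kc_k\,\e^{-(x-k\ell/2)^2/2}.
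  \end{equation}

  We first show that $\sum c_k<\infty$. Replacing $x$ by $x+\ell$
  turns $y$ into $y/q$ and multiplies $\e^{-x^2/2}$ by $q/y^2$. Since
  $\Pi(y/q)=(y/q)\Pi(y)$, the continuous function
  $U(x)=\Pi(y)^2y^{-1}\e^{-x^2/2}$ has period $\ell$ and is therefore
  bounded. Integrating \eqref{E:Q} with the plus sign, we find
  \[
    \sqrt{2\pi}\sum_kc_k
    =\int_\R U(x)\,\frac{y}{(1+y)(1+qy)}\,dx<\infty.
  \]
  Let $C_0$ and $C_1$ be the sums of the $c_k$ over even and over
  odd~$k$.

  Now consider $\psi(x)=Q(-y)\e^{-x^2/2}$. We have
  \[
    Q(-y)=(1-y)(1-qy)\prod_{n\ge2}(1-q^ny)^2\prod_{n\ge1}(1-q^n/y)^2,
  \]
  and $x=n\ell$ corresponds to $y=q^{-n}$. Thus $\psi=0$ on $\ell\Z$
  and $\psi\ge0$ outside $(0,\ell)$. As $\sum c_k<\infty$, we may sum
  and integrate \eqref{E:Q} term by term, and obtain
  \[
    0=\sum_{n\in\Z}\psi(n\ell)
     =\Theta_\ell(0)C_0-\Theta_\ell(\ell/2)C_1,\qquad
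    0\le\int\psi\,d\nu\le\e^bC_0-\e^aC_1.
  \]
  Since $C_0+C_1>0$, these relations give
  $\e^{b-a}\ge C_1/C_0=\e^{W(\ell)}$. The statement about equality is
  the definition of~$W$.
\end{proof}

The two expressions for $W$ show that $W(\ell)\sim\ell^2/8$ as
$\ell\to\infty$ and $W(\ell)\sim4\e^{-2\pi^2/\ell^2}$ as
$\ell\downarrow0$. Hence $h(D)\sim\sqrt{8D}$ for large $D$ and
$h(D)\sim\pi\sqrt{2/\log(1/D)}$ for small~$D$. Both expressions
reappear in the next section.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Upper and Lower Limits of the Remainder}

We compare $\log L$ with a main term $\Phi$. Call $\Phi$
\emph{admissible} if it is holomorphic on a set
$\{|z|>\lambda_0,\ |\arg z|<\theta_0\}$ with $\theta_0>0$, is real for
real~$z$, and satisfies, as $\lambda\to\infty$,
\begin{equation}\label{E:adm}
  \Phi'(\lambda)\to0,\qquad
  N:=\lambda^2\Phi''(\lambda)\to\infty,\qquad
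  \frac{\Phi''(z)}{\Phi''(\lambda)}\to1
  \quad\text{whenever $z/\lambda\to1$.}
\end{equation}
Then $\eps=-\Phi'(\lambda)$ eventually decreases continuously to $0$.
From now on $\eps$ and $\lambda$ are coupled in this way, and limits
refer to $\lambda\to\infty$, or equivalently to $\eps\downarrow0$. The
remainders $R=R(\lambda)$ and $S=S(\eps)$ are defined by
\[
  L(\lambda)=\e^{\Phi(\lambda)}\,\e^{R},\qquad
  F(\eps)=\frac{\e^{\Phi(\lambda)+\lambda\eps}}{\sqrt{2\pi N}}\,\e^{S}.
\]
A \emph{scale} is a regularly varying function $\omega=\omega(\lambda)$
with $\omega\to\infty$ and $\omega/N\to0$. The basic example is
$\Phi(z)=rz^\alpha$ with $r<0$, where
\[
  \eps=\alpha|r|\lambda^{\alpha-1},\qquad
  \Phi(\lambda)+\lambda\eps=s\eps^{-\beta},\qquad
  N=\alpha(1-\alpha)|r|\lambda^\alpha=\alpha|s|\eps^{-\beta}.
\]

\begin{theorem}\label{main}
  Let $X\ge0$ be a random variable, $A$ an event with $P(A)>0$, $\Phi$
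  admissible, and $D,c\in(0,\infty)$. In a) and c) let $\omega$ be a
  scale.
  \begin{itemize}
  \item[a)] If the upper and lower limits of $R/\omega$ are finite and
    differ by at most $D$, then
    \[
      -\sqrt{8D}\le\liminf\frac{S}{\sqrt{N\omega}},\qquad
      \limsup\frac{S}{\sqrt{N\omega}}\le0.
    \]
  \item[b)] If the upper and lower limits of $R$ are finite and differ
    by at most $D$, then
    \[
      -h(D)\le\liminf\frac{S}{\sqrt N},\qquad
      \limsup\frac{S}{\sqrt N}\le0.
    \]
  \item[c)] If $|R|\le\exp\bigl(-(c+o(1))\omega\bigr)$, then
    \[
      -\pi\sqrt{2/c}\le\liminf\frac{S}{\sqrt{N/\omega}},\qquad
      \limsup\frac{S}{\sqrt{N/\omega}}\le0.
    \]
  \item[d)] Assume in addition that $\theta_0=\pi/2$ and that
    $\Phi(z)/z^\alpha\to r<0$ as $|z|\to\infty$, uniformly in each
    sector $|\arg z|\le\theta<\pi/2$. If
    $|R|\le\exp\bigl(-(c+o(1))|r|\lambda^\alpha\bigr)$, then
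    \[
      \frac{u}{\e^u-1}\le\liminf\e^S,\qquad
      \limsup\e^S\le\frac{u}{1-\e^{-u}},
    \]
    where $u>0$ is the solution of $\Re(1+2\pi i/u)^{1-\alpha}=1+c$.
  \end{itemize}
  For $\Phi(z)=rz^\alpha$ all of these bounds are sharp. In each part,
  and for every choice of $\alpha$, $r$, $\omega$, $D$ and $c$, there is
  a random variable which satisfies the hypothesis with $P(A)=1$ and
  gives equality in both inequalities.
\end{theorem}

The number $u$ is well defined, because $\Re(1+i\tau)^{1-\alpha}$ has
derivative $(1-\alpha)(1+\tau^2)^{-\alpha/2}\sin(\alpha\arctan\tau)$
and so increases from $1$ to $\infty$ for $\tau\ge0$. In particular
$u\to0$ as $c\to\infty$.

Two consequences for $\Phi(z)=rz^\alpha$ show how slowly accuracy is
transferred from $L$ to~$F$. By c) with $\omega=\log\lambda$, improving
$R=O(1)$ to $R=O(\lambda^{-c})$ reduces the worst case error in
$\log F$ only by a factor of order $\sqrt{\log(1/\eps)}$. By d), the
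formula
\begin{equation}\label{E:strong}
  F(\eps)\sim\frac{\eps^{\beta/2}}{\sqrt{2\pi\alpha|s|}}\,
     \exp(s\eps^{-\beta})
\end{equation}
holds if $R=O(\e^{-c\lambda^\alpha})$ for every $c$, and no single
value of $c$ is sufficient.

All four bounds apply to $\Phi(z)=rz^\alpha+a\log z+b$ with real $a,b$.
Parts a)--c) also apply to $\Phi(z)=rz^\alpha(1+\delta\cos\log z)$ for
small $\delta>0$, where the limits $\lr$ and $\ur$ of
theorem~\ref{first} are different.

The proof uses two known facts about the class $\mathcal B$ of
continuous integrable functions $\psi\colon\R\to\R$ whose Fourier
transform $\hat\psi(t)=\int\psi(x)\e^{-itx}\,dx$ vanishes outside
$[-2\pi,2\pi]$. For each $\delta>0$, Selberg's minorant
\citep[see][]{Va85} is a function $\psi\in\mathcal B$ with
\begin{equation}\label{E:Sel}
  \psi\le1_{[0,1+\delta]},\qquad\int\psi=\delta.
\end{equation}
For each $u>0$, \citet{GV81} constructed $\psi^\pm\in\mathcal B$ with
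\begin{equation}\label{E:GV}
  \psi^-(x)\le\e^{-ux}1_{[0,\infty)}(x)\le\psi^+(x),\qquad
  \int\psi^-=\frac1{\e^u-1},\qquad\int\psi^+=\frac1{1-\e^{-u}}.
\end{equation}
They used these functions for a sharp finite form of the Wiener--Ikehara
theorem, and our last step in d) follows theirs. Arguments related to
the proof of c) occur in \citet{PW20}, who apply the three lines theorem
to approximations of the Gaussian transform, and in
\citet[section~5.1.4]{Po26}, where band-limited test functions bound
the gaps in the support of optimal channel inputs.

\begin{proof}
We tilt and standardise the distribution of $X$. Define the finite
measure $\mu=\mu_\lambda$ on $\R$ by
\[
  \int f\,d\mu=\e^{-\Phi(\lambda)}
  E\Bigl(f\bigl(\lambda(\eps-X)/\sqrt N\bigr)\,\e^{-\lambda X}1_A\Bigr).
\]
Its total mass is $\e^R$, and
\begin{equation}\label{E:S}
  \e^S=\sqrt{2\pi N}\int_{[0,\infty)}\e^{-\sqrt Nx}\,d\mu(x).
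\end{equation}
Therefore, for every $\ell>0$,
\begin{equation}\label{E:basic}
  -\ell\sqrt N+\log\mu([0,\ell])\le S-\log\sqrt{2\pi N}\le R.
\end{equation}
The second inequality already proves the upper bounds in a) and~b).

For complex $t$ put $\lambda_t=\lambda(1+t/\sqrt N)$ and
\[
  M(t)=\int\e^{tx}\,d\mu(x),\qquad
  M_0(t)=\exp\bigl(\Phi(\lambda_t)-\Phi(\lambda)
         -(\lambda_t-\lambda)\Phi'(\lambda)\bigr).
\]
When $\Re\lambda_t>0$ and $\lambda_t$ is in the domain of $\Phi$, we have
\begin{equation}\label{E:M}
  M(t)=M_0(t)\,L(\lambda_t)\,\e^{-\Phi(\lambda_t)}.
\end{equation}
For real $t$ this reads $M(t)=M_0(t)\e^{R(\lambda_t)}$. By Taylor's
formula and \eqref{E:adm},
\begin{equation}\label{E:M0}
  M_0(t)=\exp\bigl((1+o(1))\,t^2/2\bigr)
\end{equation}
uniformly in any disc about $0$ of radius $o(\sqrt N)$. For real $t$ in
such a disc, regular variation gives
$\omega(\lambda_t)\sim\omega(\lambda)$ uniformly.
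\smallbreak

a) Let $\bar\rho$ be the upper limit of $R/\omega$. Fix $D'>D$ and put
$\ell=\sqrt{8D'\omega}=o(\sqrt N)$, $q=\e^{-\ell^2/2}$ and
$y=\e^{\ell x/2}$. We integrate the inequality
$(y-1)(1-qy)\le q^{-1}1_{[0,\ell]}(x)$ and use \eqref{E:M} and
\eqref{E:M0} to get
\[
  q^{-1}\mu([0,\ell])\ge M(\ell/2)-M(0)-qM(\ell)
  \ge\e^{(D'-D+\bar\rho+o(1))\omega}-2\e^{(\bar\rho+o(1))\omega}.
\]
Hence $\log\mu([0,\ell])\ge-O(\omega)$. Since
$\omega=o(\sqrt{N\omega})$, the claim follows from \eqref{E:basic} on
letting $D'\downarrow D$.
\smallbreak

b) Let $a$ and $b$ be the lower and upper limits of $R$, and fix
$\ell>h(D)$. By \eqref{E:basic} it suffices to show that
$\liminf\mu_\lambda((0,\ell))>0$. Suppose instead that
$\mu_\lambda((0,\ell))\to0$ along some sequence.

For each fixed real $t$, all limit points of $M(t)\e^{-t^2/2}$ lie in
$[\e^a,\e^b]$. So along a tail of the sequence the measures have bounded
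mass, are tight, and integrate $\e^{tx}$ uniformly. A subsequence
therefore converges weakly to a measure $\mu_\infty$ with
\[
  \e^a\le\int\e^{tx-t^2/2}\,d\mu_\infty(x)\le\e^b
  \qquad\text{for all $t\in\R$.}
\]
As $(0,\ell)$ is open, $\mu_\infty((0,\ell))=0$. Theorem~\ref{gap} for
$d\nu=\e^{x^2/2}d\mu_\infty$ gives $D\ge b-a\ge W(\ell)$, which
contradicts the choice of~$\ell$.
\smallbreak

For the remaining two parts we shall find $T=T(\lambda)\to\infty$ such
that
\begin{equation}\label{E:L1}
  \int_{-T}^T\bigl|M(it)-\e^{-t^2/2}\bigr|\,dt\to0.
\end{equation}
With $\ell=2\pi/T$, Fourier inversion then shows that
\begin{equation}\label{E:test}
  \frac{\sqrt{2\pi}}{\ell}\int\psi(x/\ell)\,d\mu(x)
  =\frac1{\sqrt{2\pi}}\int_{-T}^T\hat\psi(\ell t)M(it)\,dt
  \to\int\psi\qquad\text{for all $\psi\in\mathcal B$.}
\end{equation}

c) Put $V=\sqrt{2c\omega}$, so that $V\to\infty$ and $V=o(\sqrt N)$. Fix
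$\kappa\in(0,1)$ and let $K=2/(1-\kappa)$. For large $\lambda$ the
function $f(\zeta)=M(V\zeta)/M_0(V\zeta)-1$ is holomorphic near the
rectangle of points $\zeta=\xi+i\eta$ with $|\xi|\le K$ and
$0\le\eta\le1$. On the lower side the hypothesis gives
$V^{-2}\log|f|\le-\frac12+o(1)$. On the whole rectangle we have
$|M(V\zeta)|\le M(V\xi)\le2M_0(V\xi)$, and so \eqref{E:M0} gives
$V^{-2}\log|f|\le\frac12+o(1)$. The harmonic function
\[
  -\tfrac12+\eta+(1+\xi^2-\eta^2)/K^2
\]
is at least $-\frac12$ on the lower side and at least $\frac12$ on the
other three sides. By the maximum principle it majorises
$V^{-2}\log|f|$ up to a uniform $o(1)$. Taking $\xi=0$ and multiplying
by $|M_0(iV\eta)|$, we obtain
\[
  |M(iV\eta)-M_0(iV\eta)|
  \le\exp\Bigl(V^2\bigl(-\tfrac12(1-\eta)^2+K^{-2}+o(1)\bigr)\Bigr).
\]
For $0\le\eta\le\kappa$ this is at most
$\exp(-(K^{-2}+o(1))V^2)=o(1/V)$. Negative $\eta$ are covered by complex
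conjugation. By \eqref{E:M0} and dominated convergence, \eqref{E:L1}
holds for $T=\kappa V$ with $M_0$ in place of $M$. Hence it holds
for~$M$.

For $\ell=2\pi/T$ we have
$\ell\sqrt N=\kappa^{-1}\pi\sqrt{2/c}\,\sqrt{N/\omega}\to\infty$. By
\eqref{E:Sel} and \eqref{E:test}, the ratio
$\mu([0,(1+\delta)\ell])/\ell$ stays away from $0$. So \eqref{E:basic}
gives $S\ge-(1+\delta)\ell\sqrt N$ for large $\lambda$, and the lower
bound follows as $\delta\downarrow0$ and $\kappa\uparrow1$. For the
upper bound, note that eventually $\e^{-\sqrt Nx}\le\e^{-x/\ell}$ for
$x\ge0$. Using \eqref{E:S}, \eqref{E:test} and the majorant in
\eqref{E:GV} with $u=1$, we find $S\le\log(\ell\sqrt N)+O(1)$.
\smallbreak

d) For real $\tau=\tan\theta$ and $\eta=\tan\theta'$, with
$|\theta|,|\theta'|<\pi/2$, the strict concavity of $\log\cos$ gives
\begin{equation}\label{E:cos}
  \Re\bigl((1+i\tau)^{1-\alpha}(1+i\eta)^\alpha\bigr)
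  =\frac{\cos((1-\alpha)\theta+\alpha\theta')}
        {(\cos\theta)^{1-\alpha}(\cos\theta')^\alpha}\ge1,
\end{equation}
with equality only for $\eta=\tau$. The case $\tau=0$ shows that
$\Re z^\alpha>(\Re z)^\alpha$ for non-real $z$ with $\Re z>0$.

Now take $\tau=2\pi/u$ and $\theta=\arctan\tau$, and consider
$\Delta=L-\e^\Phi$ on
$\Sigma=\{|z|\ge\lambda_0+1,\ 0\le\arg z\le\theta\}$. From
$|L(z)|\le L(\Re z)$ and the preceding remark we get
\[
  \log|\Delta(z)|\le-|r|(\Re z)^\alpha+o(|z|^\alpha)
  \qquad\text{on $\Sigma$.}
\]
For real $z$ the hypothesis gives
$\log|\Delta(z)|\le-(1+c+o(1))|r|z^\alpha$. Thus, for each $\delta>0$,
the function
\[
  \Delta(z)\exp\bigl(|r|(1+i\tau)^{1-\alpha}z^\alpha-\delta z^\alpha\bigr)
\]
is bounded on the boundary of $\Sigma$. On the real axis this follows
from the definition of $u$, and on the other ray from the case of
equality in \eqref{E:cos}. Inside $\Sigma$ the function is at most
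$\exp(O(|z|^\alpha))$ in modulus, so it is bounded there by the
Phragm\'en--Lindel\"of principle.

Fix $\kappa\in(0,1)$ and let $T=\kappa\tau\sqrt N$. For
$0\le\eta\le\kappa\tau$ the left-hand side of \eqref{E:cos} exceeds $1$
by a fixed amount. If we choose $\delta$ small enough, and use complex
conjugation for negative $t$, we find $c_1>0$ such that
\[
  |M(it)-M_0(it)|=\e^{-\Phi(\lambda)}|\Delta(\lambda_{it})|
  \le\e^{-c_1\lambda^\alpha}\qquad\text{for $|t|\le T$ and large $\lambda$.}
\]
Cauchy's estimate for $\Phi''$ shows that $N=O(\lambda^\alpha)$, so the
integral of this difference over $[-T,T]$ tends to~$0$. By
\eqref{E:adm} there is $\eta_0>0$ with $|M_0(it)|\le\e^{-t^2/4}$ for
$|t|\le\eta_0\sqrt N$ and large $\lambda$. For
$\eta=|t|/\sqrt N\in[\eta_0,\tau]$ we have
\[
  \log|M_0(it)|=-|r|\lambda^\alpha\bigl(\Re(1+i\eta)^\alpha-1+o(1)\bigr)
  \le-c_2\lambda^\alpha
\]
with some $c_2>0$. Together with \eqref{E:M0} this
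proves~\eqref{E:L1}.

This time $\ell\sqrt N=u/\kappa=:u'$ is constant. We insert the
functions \eqref{E:GV} for the parameter $u'$ into \eqref{E:S} and
apply \eqref{E:test}. All limit points of $\e^S$ then lie between
$u'/(\e^{u'}-1)$ and $u'/(1-\e^{-u'})$, and we let $\kappa\uparrow1$.
\smallbreak

The statement about sharpness is proved in the example below.
\end{proof}

\noindent\textbf{Example.} Let $\Phi(z)=rz^\alpha$. \citet{Vo09} showed
the sharpness of his bound by a distribution carried by a geometric
sequence. We also use a discrete distribution, but we adapt the spacing
to the scale and take the weights from a stable density. It is
convenient to use the parameter
$m=|s|\eps^{-\beta}=(1-\alpha)|r|\lambda^\alpha$, for which
\[
  N=\alpha m,\qquad\lambda\eps=\beta m,\qquad\Phi(\lambda)=-(1+\beta)m.
\]

\emph{The stable law.} Let $X_0$ be the positive stable random variable
with Laplace transform $\e^{\Phi}$, and put $Y=|s|X_0^{-\beta}$. By
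\citet{Kan75}, $Y$ is distributed as a standard exponential variable
divided by an independent positive one. So $Y$ has a density
$g(y)=\int a\e^{-ay}\,d\sigma(a)$, where $\sigma$ is a probability
measure on $(0,\infty)$. For $X_0$ we have $R=0$, and \eqref{E:strong}
gives $P(Y\ge y)\sim\e^{-y}/\sqrt{2\pi\alpha y}$. Hence the least point
of the support of $\sigma$ is $1$. The ratio $g(y)/P(Y\ge y)$ is the
mean of $\sigma$ tilted by $\e^{-ay}$, and it converges to this point.
Thus
\begin{equation}\label{E:g}
  g(y)\sim\frac{\e^{-y}}{\sqrt{2\pi\alpha y}}\quad(y\to\infty),
  \qquad |g(z)|\le g(\Re z)\quad(\Re z>0),
\end{equation}
and $g$ is holomorphic for $\Re z>0$. Define
\[
  G_m(z)=g(z)\exp\bigl((1+\beta)m-\beta m(m/z)^{1/\beta}\bigr).
\]
Then $\int_0^\infty G_m=\e^{-\Phi(\lambda)}E(\e^{-\lambda X_0})=1$. We
can write $G_m(y)=g(y)\e^y\e^{-mJ(y/m)}$, where
$J(t)=t+\beta t^{-1/\beta}-1-\beta$ is strictly convex with
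$J(1)=J'(1)=0$ and $J''(1)=1/\alpha$. It follows that
\begin{equation}\label{E:near}
  G_m(y)=\frac{1+o(1)}{\sqrt{2\pi N}}
    \exp\Bigl(-(1+o(1))\frac{(y-m)^2}{2N}\Bigr)
  \qquad\text{as $m\to\infty$, $y/m\to1$,}
\end{equation}
and that for each $\eta>0$ there are $C,c_\eta>0$ with
\begin{equation}\label{E:far}
  G_m(y)\le C\e^{-c_\eta(m+y)}\qquad
  \text{for $y\ge1$, $|y/m-1|\ge\eta$.}
\end{equation}

\emph{The construction.} In the four cases a)--d), let $v_0(m)$ be
\[
  \sqrt{8DN\omega},\qquad h(D)\sqrt N,\qquad
  \pi\sqrt{2N/(c\omega)},\qquad u,
\]
respectively. On a bounded initial interval we replace $v_0$ by a
positive constant if necessary, so that it is locally bounded and
bounded away from $0$. It satisfies $v_0(m)=o(m)$ and is regularly
varying, with some index $\gamma\in[0,1]$. The function
\[
  v(z)=\frac1{\Gamma(1+\gamma)\,z}\int_0^\infty v_0(t)\e^{-t/z}\,dt
\]
is holomorphic for $\Re z>0$, and in case d) it equals $u$. Potter's
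bounds \citep[theorem~1.5.6]{BGT87} and dominated convergence give
$v(m\zeta)/v_0(m)\to\zeta^\gamma$ locally uniformly for $\Re\zeta>0$. In
particular
\begin{equation}\label{E:v}
  v(z)\sim v_0(m)\qquad\text{as $m\to\infty$, $z/m\to1$.}
\end{equation}
Choose $\delta_0>0$ small and $y_*\ge1$ large, so that $v(y)\le y$ and
$|v(y)/v(y+it)-1|\le\frac12$ for $y\ge y_*$ and $|t|\le\delta_0y$. In
case d) any $\delta_0$ will do. Define
\[
  n(z)=\frac12+\int_{y_*}^z\frac{d\zeta}{v(\zeta)},
\]
and for $k\ge1$ let $y_k>y_*$ be the solution of $n(y_k)=k$. From
$v(y)=o(y)$ we get $y_{k+1}/y_k\to1$, and thus
$y_{k+1}-y_k\sim v(y_k)$. The spacings are bounded below, so the
numbers $p_k=v(y_k)g(y_k)$ have sum at most $1$ if $y_*$ is large
enough. Let $X$ take the value $(|s|/y_k)^{1/\beta}$ with probability
$p_k$, and put the remaining mass at~$1$. Then
\begin{equation}\label{E:sum}
  \e^R=\sum_{k\ge1}v(y_k)G_m(y_k)+O(\e^{-\lambda/2}).
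\end{equation}

\emph{The remainder $S$.} For large $k$ and $y_{k-1}<m\le y_k$ we have
$F(\eps)=\sum_{j\ge k}p_j$, and $\e^S\sim F(\eps)/g(m)$ by \eqref{E:g}.
In cases a)--c), $v\to\infty$ and $p_{j+1}/p_j\to0$. Therefore
\[
  S=m-y_k+\log v(m)+o(1),
\]
and $S/v_0(m)$ has lower limit $-1$ and upper limit $0$. In case d),
$p_{j+1}/p_j\to\e^{-u}$ and $\e^S\sim u\e^{m-y_k}/(1-\e^{-u})$, where
$m-y_k$ runs through $(-u,0]$. In every case both inequalities of
theorem~\ref{main} are equalities. It remains to verify the hypotheses
on~$R$.

\emph{The remainder $R$ in cases a) and b).} Put $\ell=v_0(m)/\sqrt N$
and $t_k=(y_k-m)/\sqrt N$, and let $k_0$ minimise $|t_k|$. Then
$|t_{k_0}|\le(1+o(1))\ell/2$. Fix a small $\eta>0$. By \eqref{E:far},
the terms of \eqref{E:sum} with $|y_k/m-1|\ge\eta$ have sum $o(1)$. By
\eqref{E:near} and \eqref{E:v}, the other terms are at most
$2\ell\e^{-t_k^2/4}$, and their $t_k$ are at least $\ell/2$ apart.

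In case a) we have $\ell=\sqrt{8D\omega}\to\infty$, so $\e^R=O(\ell)$.
The term $k_0$ alone gives $R\ge-(1+o(1))\ell^2/8$. Thus all limit
points of $R/\omega$ lie in $[-D,0]$.

In case b) we have $\ell=h(D)$ and $t_{k_0+j}=t_{k_0}+j\ell+o(1)$ for
each fixed~$j$. Dominated convergence gives
$\e^R=\ell\,\Theta_\ell(t_{k_0})/\sqrt{2\pi}+o(1)$. So the upper and
lower limits of $R$ are finite and differ by at most $W(\ell)=D$.

\emph{The remainder $R$ in cases c) and d).} Here we need an exact
formula for the error in \eqref{E:sum}. By the choice of $\delta_0$,
\begin{equation}\label{E:n}
  \Im n(y+it)\ge\frac{t}{2v(y)}\ge|\Re n(y+it)-n(y)|
  \qquad\text{for $y\ge y_*$, $0\le t\le\delta_0y$.}
\end{equation}
For $0<\delta\le\delta_0$, let $\mathcal C$ be the path which runs
vertically from $y_*$ to $y_*(1+i\delta)$ and then follows the ray
$z=y(1+i\delta)$ to infinity. By \eqref{E:n}, the only poles of
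$\pi\cot(\pi n(z))$ between $\mathcal C$ and its mirror image are the
$y_k$, with residues $v(y_k)$. Also by \eqref{E:n}, this function is
uniformly bounded on the vertical cross-sections through the points $y$
with $n(y)\in\Z+\frac12$. Since $G_m$ decays exponentially in this
region, the residue theorem and the identity
$\frac i2\cot(\pi n)=\frac12+(\e^{-2\pi in}-1)^{-1}$ give the
Abel--Plana type formula
\[
  \sum_{k\ge1}v(y_k)G_m(y_k)=\int_{y_*}^\infty G_m(y)\,dy
   +2\Re\int_{\mathcal C}\frac{G_m(z)}{\e^{-2\pi in(z)}-1}\,dz.
\]
For the values of $\delta$ chosen below, $\Re z^{-1/\beta}$ has a
positive lower bound on the vertical part of $\mathcal C$. As
$m^{1+1/\beta}$ is a constant multiple of $\lambda$, the contribution of
this part is $O(\e^{-c_3\lambda})$ for some $c_3>0$, and so is
$\int_0^{y_*}G_m$. Taking $c_3\le\frac12$, we conclude that
\begin{equation}\label{E:ray}
  |\e^R-1|\le2\int_{\text{ray}}
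    \frac{|G_m(z)|}{\e^{2\pi\Im n(z)}-1}\,|dz|+O(\e^{-c_3\lambda}).
\end{equation}

In case c) we take $\delta=2\pi\alpha/v_0(m)$. Then $\delta\to0$ and
$m\delta^2/(2\alpha)=c\omega$. Put $m'=\chi^\alpha m$, where
\[
  \chi=\Re(1+i\delta)^{-1/\beta}=1-(1+o(1))\frac{\delta^2}{2\alpha\beta}.
\]
Then $m'\sim m$, and on the ray \eqref{E:g} gives
\[
  |G_m(y(1+i\delta))|\le\e^{(1+\beta)(m-m')}G_{m'}(y)
  =\e^{(c+o(1))\omega}G_{m'}(y).
\]
As $m\to\infty$ and $y/m\to1$, \eqref{E:v} shows that
$2\pi\Im n(z)\sim2\pi\delta m/v_0(m)=2c\omega$. Let $c'<c$. Since
$\int G_{m'}=1$, the part $|y/m'-1|\le\eta$ of the ray contributes
$O(\e^{-c'\omega})$ to \eqref{E:ray} if $\eta$ is small enough. On the
rest of the ray \eqref{E:n} gives
$\e^{2\pi\Im n(z)}-1\ge\pi\delta$, and $1/\delta=O(m)$. By
\eqref{E:far} this part contributes $O(m\,\e^{2c\omega-c_\eta m'})$,
which is negligible because $\omega=o(m)$. Hence
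$|R|\le\e^{-(c+o(1))\omega}$.

In case d) let $\tau=2\pi/u=\tan\theta$ as before, and take
$\delta=\tan(\alpha\theta)$. On $\mathcal C$ we then have
$|\arg z^{-1/\beta}|\le(1-\alpha)\theta<\pi/2$. The ray consists of
points $z=t\e^{i\alpha\theta}$, and there
\[
  \Re z+2\pi\Im n(z)=\Re z+\tau\Im z
  =t\,\frac{\cos((1-\alpha)\theta)}{\cos\theta}.
\]
By \eqref{E:g}, the integrand in \eqref{E:ray} is at most a constant
times
\[
  \exp\Bigl((1+\beta)m-\cos((1-\alpha)\theta)
    \Bigl[\frac t{\cos\theta}+\beta m(m/t)^{1/\beta}\Bigr]\Bigr).
\]
The square bracket is at least $t$, and its minimum, attained at
$t=m(\cos\theta)^\alpha$, is $(1+\beta)m(\cos\theta)^{\alpha-1}$. By the
definition of $u$ we have
$\cos((1-\alpha)\theta)(\cos\theta)^{\alpha-1}=1+c$. So the integral is
$O(m\,\e^{-c(1+\beta)m})$. Since $(1+\beta)m=|r|\lambda^\alpha$, we get
$|R|\le\exp(-(c+o(1))|r|\lambda^\alpha)$. This verifies the last
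hypothesis and completes the proof that theorem~\ref{main} is sharp.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
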